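# Data Reuse and the Price of a Sign: The Capacity of a Dataset When Investigators Read Each Other's Results

Claude

*Autonomous unpublished manuscript*

## Abstract

When each investigator runs a two-sided test on an independent random fraction $r$ of a shared dataset, order $r^{-2}$ studies can be performed before the variance of the Type I error count rises appreciably. This result of Dale, Rodu, Currie and Baiocchi assumes that all hypotheses are fixed in advance. We ask what the capacity becomes when each hypothesis may depend on the results already published.

The answer depends on whether signs are published. If reports carry the direction of the effect, capacity falls to order $r^{-4/3}$, and we find the exact limiting worst case for the error count. If reports contain only two-sided $p$-values, capacity remains of order $r^{-2}$ under every adaptive strategy. The level of individual studies then has a sharp cutoff: it stays at $\alpha+o(1)$ for the first $(2-o(1))r^{-2}\log(1/r)$ studies and can be driven to $1$ just afterwards.

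These results hold in the large-sample Gaussian model, with an explicit cutoff for every unsigned reporting rule. We also prove a finite-sample bound with the exponent $4/3$ that requires neither normality nor asymptotic linearity.

## 1 Introduction

Studies of a registry appear one after another, and their authors read the earlier ones. An investigator who sees several exposures trend in the same direction may combine them into a score and test that score. Even if she preregisters the analysis and draws a fresh subsample, her hypothesis now depends on the dataset.

Dale, Rodu, Currie and Baiocchi [5] proposed *egalitarian subsampling* for investigators who do not coordinate: each study uses its own uniformly random fraction $r$ of the data. They measure risk by the Expected Variance Ratio (EVR) of the Type I error count. They show that the *capacity* of the dataset at bounded EVR is of order $r^{-2}$, against $r^{-1}$ for data splitting. We determine how much of this gain survives when the literature influences the choice of hypotheses.

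Three lines of work are relevant. *Adaptive data analysis* [6] bounds the bias of individual queries. Blanc [3] showed that subsampled queries with few possible outputs have small bias for order $r^{-2}$ rounds. Russo and Zou [16] and Wang, Lei and Fienberg [18] obtained corresponding bounds for Gaussian queries. Biases that are individually small accumulate in the error count, however, and Blanc's bias of order $r\sqrt t$ at study $t$ protects that count for only order $r^{-1}$ studies. *Restricted disclosure* is the idea behind the Generic Holdout [11], which releases only verdicts and keeps rejections rare. Here the level is fixed and rejections are frequent. *Adaptive phase retrieval* [8, 15] concerns learning from unsigned measurements. Lattimore and Hao [8] showed that the rate of learning can accelerate. The upper and lower bounds of Rajaraman et al. [15] on the time this takes agree up to logarithmic factors. Logarithmic delays are also known for stochastic gradient descent [1] and for matrix-vector queries [17].

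Section 2 sets up the model. Theorem 1 gives the capacity and the exact worst case for signed reports. Its Gaussian upper bound could be obtained in order of magnitude by the methods of [16, 18], and its extremal strategy is a version of the familiar one that aggregates earlier estimates [6, 18]. The new part is the matching constant over all strategies and reporting rules.

Theorems 2 and 3, on unsigned reports, are the main results. They show that the nonadaptive EVR bound survives adaptivity up to a constant, and they locate the failure of the level, including the logarithm and its constant. The proofs replace the posterior of the data, which can be multimodal, by a log-concave surrogate (Section 4). Theorem 4 improves the finite-sample guarantee for two-sided tests from $r^{-1}$ to $r^{-4/3}$ in Blanc's own model, and this exponent is optimal. Section 6 gives a worked example.

## 2 Egalitarian Subsampling When Hypotheses Depend on the Published Record

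Fix a level $\alpha\in(0,1)$, and let $\phi$ and $\Phi$ be the standard normal density and distribution function. Write
$$c=\Phi^{-1}(1-\alpha/2),\qquad \kappa=c\,\phi(c),\qquad \sigma^2=1-r,\qquad s=r/\sigma^2 .$$
We work under the global null. By Theorem 1 of [5], standardized asymptotically linear statistics computed on independent subsamples of fraction $r$ are jointly normal in the limit. Their correlations are $r\langle\psi_i,\psi_j\rangle$, where the $\psi_i$ are the normalized influence functions. This leads to the following model.

**Definition 1.** A *report* is a measurable function $q$ on $\mathbb R$ whose value $q(T)$ determines the verdict $\mathbf 1\{|T|>c\}$. A *strategy* selects a dimension $d$ and unit vectors $\psi_1,\psi_2,\dots\in\mathbb R^d$, where $\psi_t$ is a function of $Y_1,\dots,Y_{t-1}$ and of independent randomness. Here
$$g_t=\langle\psi_t,G\rangle,\qquad T_t=\sqrt r\,g_t+\sigma Z_t,\qquad Y_t=q(T_t),$$
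with $G\sim\mathcal N(0,I_d)$ and $Z_1,Z_2,\ldots\sim\mathcal N(0,1)$ independent. The error count after $C$ studies is $E=\sum_{t\le C}\mathbf 1\{|T_t|>c\}$.

The vector $G$ represents the dataset, $g_t$ is the $z$-statistic on the full data, and $Z_t$ is the subsampling noise.

**Remark 1.** Suppose $q$ is a step function with finitely many steps, as any rounded report is. A deterministic strategy for $C$ studies is then a finite tree. Attach an independent subsample to each node and apply Theorem 1 of [5] to all nodes at once. This shows that the law of the reports converges to that of Definition 1 as the dataset grows with $r$ and $C$ fixed.

**Definition 2.** For $Z\sim\mathcal N(0,1)$ and $Y=q(Z)$, let
$$H_1(Y)=\mathbb E[Z\mid Y],\quad H_2(Y)=\mathbb E[Z^2-1\mid Y],\quad \eta_1=\mathbb E H_1^2,\quad \eta_2=\tfrac12\mathbb E H_2^2 .$$
The report is *signed* if $\eta_1>0$, and *unsigned* if $q$ is even.

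Both $\eta_1$ and $\eta_2$ are at most $1$. Unsigned reports have $\eta_1=0$. Every report has $\eta_2>0$, because it determines the verdict. The quantity $\eta_2$ also governs nonadaptive phase retrieval [9].

Adaptivity can move the mean of $E$, so we measure deviations from the nominal mean.

**Definition 3.** Let
$$\mathrm{EVR}^*=\frac{\mathbb E(E-C\alpha)^2}{C\alpha(1-\alpha)}.$$
The *adaptive capacity* $C_q(r,\delta)$ is the largest $C$ such that every strategy with at most $C$ studies has $\mathrm{EVR}^*\le1+\delta$.

For hypotheses fixed in advance, $\mathrm{EVR}^*$ is the EVR of [5]. Our capacity estimates also hold with $\mathbb V(E)$ in the numerator, since the strategies we construct inflate the variance itself.

Given $G$ and the past, study $t$ rejects with probability $\ell(g_t)$, where $\ell(g)=\mathbb P(|\sqrt r g+\sigma Z|>c)$. A Taylor expansion in the mean and variance gives, for $r\le1/2$,
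$$\ell(g)-\alpha=\kappa r(g^2-1)+O\big(r^2(1+g^4)\big),\qquad |\ell(g)-\alpha|\le Kr(1+g^2).\tag{1}$$

Throughout, $K$ is a constant that may change from line to line. It depends only on $\alpha$, $q$ and any subscripts, and never on $r$, $d$, $C$ or the strategy. We take $r$ sufficiently small given the fixed parameters. The symbol $\asymp$ means equality up to factors depending only on $\alpha$ and $q$.

## 3 What Is Published Determines Capacity

### 3.1 Signed Reports Reduce Capacity to Order $r^{-4/3}$

**Theorem 1.** *Let $q$ be signed.*

*(a) Suppose that $r\to0$ and $r^2C^{3/2}\to\lambda\in(0,\infty)$. Then for every $z\in\mathbb R$,*
$$\sup_{\text{strategies}}\ \mathbb P\left(\frac{E-C\alpha}{\sqrt{C\alpha(1-\alpha)}}>z\right)\longrightarrow1-\Phi(z-b),\qquad b=\frac{\kappa\,\eta_1\lambda}{4\sqrt{\alpha(1-\alpha)}} .$$

*(b) For fixed $\delta\in(0,1]$ and small $r$, we have $C_q(r,\delta)\asymp\delta^{2/3}r^{-4/3}$.*

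The proof is in Appendix A.5. One round of adaptivity attains the limit in (a). The first half of the studies test uncorrelated features, and the second half test the composite score that those results suggest.

### 3.2 Unsigned Reports Preserve Capacity of Order $r^{-2}$

**Theorem 2.** *Let $q$ be unsigned. If $r$ is small and $r^2C\le1$, then every strategy satisfies*
$$\mathrm{EVR}^*\le1+Kr^2C .$$
*For fixed $\delta\in(0,1]$ and small $r$, we have $C_q(r,\delta)\asymp\delta r^{-2}$.*

The proof is in Appendix A.6. The theorem allows two-sided $p$-values to be published to unlimited precision.

### 3.3 Under Unsigned Reports the Level Fails Late, but Abruptly

**Theorem 3.** *Let $q$ be unsigned, fix $\theta\in(0,1)$, and put*
$$t_*=\frac{2}{\eta_2}\cdot\frac{\log(1/r)}{r^2}.$$

*(a) Uniformly over strategies, with probability tending to $1$ as $r\to0$,*
$$\max_{t\le(1-\theta)t_*}|\ell(g_t)-\alpha|\le Kr^{\theta/4}.$$
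*In particular, each of these studies has Type I error probability $\alpha+o(1)$.*

*(b) There are strategies under which every study $t\ge(1+\theta)t_*$ has Type I error probability $1-o(1)$.*

The proof is in Appendix A.7. Signed reports give no such delay. By equation (7) below, any fixed multiple of $r^{-2}$ signed studies suffices to raise the level by a fixed amount.

## 4 A Log-Concave Surrogate for the Published Record

Unsigned reports can increase the posterior variance of $G$, and a strategy might use this to learn faster. To control this effect, we add an informant who occasionally discloses more than the report. Disclosing extra information to simplify a posterior is the idea of *pinning* [10, 14]. Our informant acts with a probability calibrated to the error made by linearizing the likelihood.

For $W\sim\mathcal N(x,1)$ and $Y=q(\sigma W)$, let $f_x$ be the law of $Y$, and put
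$$S_x(Y)=\mathbb E[W-x\mid Y],\qquad J(x)=\mathbb E S_x^2,\qquad A_x(h)=\log\mathbb E e^{hS_x}.$$
By Jensen's inequality, $J\le1$ and $0\le A_x(h)\le h^2/2$.

**Definition 4.** Fix a deterministic strategy and a large absolute constant $K_0$. We recursively define two laws, $\mathbb P$ and $\mathbb Q$, for $G\sim\mathcal N(0,I_d)$ together with an *extended record*.

Let $\nu$ be the $\mathbb Q$-posterior of $G$ given the current extended record, and let $m$ be its mean. These are functions of the record, and we use the same functions under both laws. At study $t$ put
$$\mu_t=\langle\psi_t,m\rangle,\quad \xi_t=g_t-\mu_t,\quad v_t=\mathbb V_\nu(g_t),\quad x=\sqrt s\,\mu_t,\quad h=\sqrt s\,\xi_t .$$

1. With probability $1-e^{-K_0h^4}$ the study is *flagged*. The record receives the sign of $h$ and the statistic $T_t\sim\mathcal N(\sigma(x+h),\sigma^2)$, and we set $Y_t=q(T_t)$.
2. Otherwise the record notes that there was no flag and receives $Y_t$. The law of $Y_t$ is $f_{x+h}$ under $\mathbb P$ and $e^{hS_x-A_x(h)}f_x$ under $\mathbb Q$.

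We may also divide the studies into blocks and begin each block with a *pin*. A pin adds $\langle u,G\rangle+\varepsilon Z'$ to the record under both laws. Here $\varepsilon\in(0,1)$, $Z'$ is a fresh standard normal, and $u=m/|m|$ (any unit vector if $m=0$).

The strategy still sees only the $Y_t$. Hence $\mathbb P$ is the model of Definition 1 with some additional variables.

**Proposition 1.** *The following hold for every schedule of pins.*

*(a) For all $w\in\mathbb R^d$, $\mathbb E_\nu e^{\langle w,G-m\rangle}\le e^{|w|^2/2}$. After a pin along $u$,*
$$v_t\le1-\frac{\langle\psi_t,u\rangle^2}{1+\varepsilon^2}.\tag{2}$$

*(b) The likelihood ratio $\Lambda_t=d\mathbb P/d\mathbb Q$ of $G$ and the extended record through study $t$ satisfies $\mathbb E_{\mathbb Q}\Lambda_t^2\le e^{Kr^2t}$, where $K$ is absolute.*

Under $\mathbb Q$ the mean $m$ is a martingale. The next two lemmas bound its increments.

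**Lemma 1.** *For all $x$, $J(x)\le\eta_1+K(|x|+r)$. If $q$ is unsigned, then $J(x)\le2\eta_2x^2+K(|x|^3+r)$.*

**Lemma 2.** *Under $\mathbb Q$, conditionally on the current extended record, the increment of $m$ at study $t$ satisfies*
$$\mathbb E|\Delta m|^2\le(1+\varepsilon)\,s\,v_tJ(\sqrt s\,\mu_t)+K_\varepsilon r^2,\qquad \mathbb E|\Delta m|^{2p}\le K_pr^2\quad(p\ge2).$$
*The increment at a pin satisfies $\mathbb E|\Delta m|^{2p}\le K_{p,\varepsilon}$ for $p\ge1$.*

Informally, an unsigned study whose direction has cosine $a$ with $m$ increases $|m|^2$ by at most $2\eta_2r^2a^2(1-a^2)|m|^2$ to leading order. This is largest at $a^2=1/2$, which explains the constant in $t_*$. The rigorous statement is as follows.

**Proposition 2.** *Suppose that $J(x)\le2\bar\eta x^2+Kr$ for $|x|\le x_*$, where $\bar\eta>0$ and $x_*\in(0,\infty]$. Let $m^*$ be $m$ stopped when $\sqrt s\,|m|$ first exceeds $x_*$. For every integer $p\ge2$ and every $\eta'>\bar\eta$, there is a schedule of pins such that*
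$$\mathbb E_{\mathbb Q}\max|m^*|^{2p}\le K_{p,\bar\eta,\eta'}\exp(p\,\eta'r^2t/2)\qquad\text{for all }t,$$
*where the maximum is over all times up to study $t$.*

The proofs for this section are in Appendices A.1–A.4.

## 5 The Exponent 4/3 Persists for Finite Samples and Nonlinear Tests

Let $X_1,\dots,X_N$ be iid with an arbitrary law $P$, let $n\le N/2$, and put $r=n/N$. Each investigator uses the earlier reports to choose a function of $n$ observations with at most $k$ values. She evaluates it on a fresh uniform sample drawn without replacement and publishes the value. That value determines her verdict $f\in\{0,1\}$.

**Theorem 4.** *Suppose that every verdict that can be chosen satisfies, under $P^n$,*
$$\mathbb Ef=\alpha,\qquad\sum_{i=1}^n\mathbb V\big(\mathbb E[f\mid X_i]\big)\le w^2 .$$
*Then $E$ can be coupled with $E_0\sim\mathrm{Binomial}(C,\alpha)$ so that*
$$\mathbb E|E-E_0|\le8k\,r^2C^2+4\sqrt k\,(w+\sqrt r)\,r\,C^{3/2}.$$

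The proof is in Appendix A.8.

**Remark 2.** The parameter $w$ is small for standard two-sided tests. Sign and signed-rank tests at an attainable level have $w=0$ under a continuous symmetric null. The $z$-test on Gaussian data has $w^2=O(1/n)$, by (1) with $1/n$ in place of $r$.

If $k$ is fixed and $w=O(r^{1/3})$, the bound is $o(\sqrt C)$ whenever $C=o(r^{-4/3})$. Every stop-loss premium $\mathbb E(E-z)_+$ is then within $o(\sqrt C)$ of its value for independent tests. The exponent cannot be improved, as Theorem 1 and Remark 1 show for $z$-tests on Gaussian data.

## 6 Worked Example

Take $\alpha=0.05$, so that $\kappa\approx0.1146$. Four natural reporting rules give the following constants.

| Published | Information | Capacity | Sharp constant |
|---|---|---|---|
| $z$-statistic | $\eta_1=1$ | $r^{-4/3}$ | $b\approx0.131\,\lambda$ |
| Verdict, with direction if significant | $\eta_1=4\phi(c)^2/\alpha\approx0.273$ | $r^{-4/3}$ | $b\approx0.036\,\lambda$ |
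| Two-sided $p$-value | $\eta_2=1$ | $r^{-2}$ | $t_*=2\,r^{-2}\log(1/r)$ |
| Verdict only | $\eta_2=2\kappa^2/(\alpha(1-\alpha))\approx0.552$ | $r^{-2}$ | $t_*\approx3.62\,r^{-2}\log(1/r)$ |

For small $r$, a three-valued directional verdict therefore costs more capacity than an exact $p$-value.

Suppose a registry has $10^6$ records, each study uses $10^3$ of them, and $\delta=0.1$. For fixed hypotheses, the worst-case EVR is about $1+0.552\,r^2C$, which allows about $181{,}000$ studies. If $z$-statistics are published, the strategy at the end of Appendix A.5 reaches the same tolerance at $b\approx0.165$, or about $12{,}000$ studies. These figures evaluate limiting formulas and are not finite-sample guarantees.

## 7 Discussion

Egalitarian subsampling keeps a polynomial advantage over data splitting when investigators read each other's work. Its full advantage is kept when the public record is unsigned. A registry could achieve this by publishing $p$-values as studies finish and withholding directions until it retires the dataset.

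The results describe worst cases over a rich family of features, and ordinary investigators may do much less harm. They also assume that hypotheses depend on the data only through the reports. Theorems 1–3 let the dataset grow before $r$ tends to zero. We have not proved finite-sample versions of Theorems 2 and 3, and we have determined the capacities only up to constant factors.

## A Proofs of Technical Results

For upper bounds we condition on the strategy's own randomness, so that it is deterministic. We use three standard results.

- **Brascamp–Lieb [4].** A probability density that is a log-concave function times $e^{-\langle x,\Omega x\rangle/2}$, with $\Omega$ positive definite, has covariance at most $\Omega^{-1}$.
- **Burkholder–Rosenthal [13].** Let $D_j$ be a martingale in $\mathbb R^d$ started at $0$, and let $V=\sum_j\mathbb E[|\Delta D_j|^2\mid\text{past}]$. For $p\ge1$, with $K_p$ independent of $d$,
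$$\mathbb E\max_j|D_j|^{2p}\le K_p\Big(\mathbb EV^p+\sum_j\mathbb E|\Delta D_j|^{2p}\Big).\tag{3}$$
- **Martingale central limit theorem [7].** If a martingale difference array has conditional variances whose sum tends to a constant $v$ in probability, and fourth moments whose sum tends to $0$, then its sum converges in law to $\mathcal N(0,v)$.

### A.1 Proof of Proposition 1

(a) Each likelihood factor under $\mathbb Q$ is log-concave in $G$. An unflagged study contributes $\exp(hS_x-A_x(h)-K_0h^4)$, and $A_x$ is convex. A pin contributes a Gaussian factor. A flagged study contributes a Gaussian factor times $(1-e^{-K_0h^4})\mathbf 1\{\pm h>0\}$. For $h>0$, the logarithmic derivative of the last function is $(4/h)\,y/(e^y-1)$ with $y=K_0h^4$, and this is decreasing. The case $h<0$ is symmetric.

By Brascamp–Lieb, $\nu$ and all of its exponential tilts have covariance at most $I$. This gives the subgaussian bound. After a pin we may take $\Omega=I+\varepsilon^{-2}uu^\top$, which gives (2).

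(b) Put $U=W-x-S_x(Y)$, so that $\mathbb E[U\mid Y]=0$. Both $S_x$ and $U$ are subgaussian with absolute constants. The likelihood ratio of an unflagged report is
$$\rho(Y)=e^{A_x(h)-h^2/2}\,\mathbb E[e^{hU}\mid Y].$$
Let $\tilde{\mathbb E}$ denote expectation under $e^{hS_x-A_x(h)}f_x$, so that $\tilde{\mathbb E}\rho=1$. For $|h|\le1$,
$$-h^2/2\le\rho-1\le h^2\,\mathbb E[U^2e^{|U|}\mid Y].$$
Expanding $(1+(\rho-1))^4$, whose linear term has mean zero, gives $\tilde{\mathbb E}\rho^4\le1+Kh^4$. For $|h|>1$, Jensen's inequality gives $\tilde{\mathbb E}\rho^4\le\mathbb Ee^{hS_x+4hU}\le e^{Kh^2}$. We can therefore choose $K_0$ so that, for all $h$,
$$\tilde{\mathbb E}\rho^4\le1/z,\qquad z=e^{-K_0h^4/2}.$$

Let $N_t$ count the flags. Flags and pins leave $\Lambda$ unchanged. Given $G$ and the past, a study multiplies $\Lambda^42^{-N}$ by a factor whose $\mathbb Q$-mean is at most
$$(1-z^2)/2+z^2/z=1-(1-z)^2/2\le1.$$
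Hence $\mathbb E_{\mathbb Q}\Lambda_t^42^{-N_t}\le1$.

Given only the extended record, a flag has $\mathbb Q$-probability at most $K_0s^2\mathbb E_\nu\xi_t^4\le Kr^2$, by (a). Hence $\mathbb E_{\mathbb Q}2^{N_t}\le e^{Kr^2t}$. The Cauchy–Schwarz inequality combines these two bounds to give (b). ∎

### A.2 Proof of Lemma 1

Since $J\le1$, we may assume that $|x|$ is small. Let $Z\sim\mathcal N(0,1)$ and $Y=q(Z)$. The density of $\mathcal N(\sigma x,\sigma^2)$ relative to $\mathcal N(0,1)$ is
$$D=\sigma^{-1}\exp(-sZ^2/2+xZ/\sigma-x^2/2).$$
Taylor expansion gives, with remainders in $L^4$,
$$D^{-1}=1+O(|x|+r),\qquad\partial_xD=Z+x(Z^2-1)+O(x^2+r).$$
Thus $F=\mathbb E[\partial_xD\mid Y]$ equals $H_1+xH_2+O(x^2+r)$ in $L^4$. By the Jensen and Cauchy–Schwarz inequalities,
$$J(x)=\mathbb E\frac{F^2}{\mathbb E[D\mid Y]}\le\mathbb E\frac{F^2}{D}\le\|F\|_2^2+K(|x|+r)\|F\|_4^2 .$$
This proves the first bound. The second follows because $H_1=0$ for an unsigned report. ∎

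### A.3 Proof of Lemma 2

Let $L$ be the likelihood of the next observation relative to a reference measure that does not depend on $G$. Write $\bar L=\mathbb E_\nu L$, and write $\|\cdot\|$ for the norm of $L^2(\nu)$. The observation has density $\bar L$, and $\Delta m=\mathbb E_\nu[(G-m)L]/\bar L$. We have
$$|\Delta m|\le\|L-1\|/\bar L,\qquad \bar L\,|\Delta m|^{2p}\le K_p\|L\| .\tag{4}$$
The first bound holds because $\nu$ has covariance at most $I$. For the second, let $\nu'$ be the updated posterior. Proposition 1(a) and the variational formula for relative entropy give
$$|\Delta m|^2\le2\,\mathrm{KL}(\nu'\|\nu)\le4\log(\|L\|/\bar L),$$
and $y\log^p(1/y)$ is bounded on $(0,1]$.

*Flagged studies.* Use the standard normal reference measure for $y=T_t/\sigma-x$. For either sign, $L\le K_0h^4e^{hy}$, so $\|L\|\le Kr^2e^{2sy^2}$. By (4), flags contribute at most $K_pr^2$ to $\mathbb E|\Delta m|^{2p}$ for each $p\ge1$.

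*Pins.* Use Lebesgue measure for $y=\langle u,G-m\rangle+\varepsilon Z'$. Splitting according to whether $|\langle u,G-m\rangle|\le|y|/2$ gives $\|L\|^2\le K_\varepsilon e^{-y^2/8}$. Now integrate (4).

*Unflagged studies.* Use the reference measure $f_x$, so that $L=\exp(hS_x-A_x(h)-K_0h^4)$. Since $\mathbb E_\nu h=0$, Jensen's inequality gives $\bar L\ge1-Kr$. Moreover,
$$|L-1-hS_x|\le e^{|hS_x|}\big(h^2S_x^2/2+h^2/2+K_0h^4\big),$$
and therefore
$$\|L-1\|\le\sqrt{sv_t}\,|S_x|+Kr(1+S_x^2)e^{2sS_x^2}.$$
Apply the first bound in (4) and integrate, using that $S_x$ is subgaussian under $f_x$. For $p=1$ the contribution is at most $(1+Kr)(\sqrt{sv_tJ(x)}+Kr)^2$. For $p\ge2$ it is at most $K_pr^p$. These bounds imply the lemma. ∎

### A.4 Proof of Proposition 2

Constants in this proof may depend on $\bar\eta$. Use blocks of $\lceil\beta/r^2\rceil$ studies, each beginning with a pin. We will choose first $\varepsilon$ and then $\beta$ small.

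Condition on the extended record just before a block's pin, and let $X=|m^*|^2$. Let $D$ be the displacement of $m^*$ over the block, and let $\bar D$ be the largest norm of the displacement during the block. If $m$ has already been stopped, both are zero.

For a study before stopping, put $a=\langle\psi_t,u\rangle$. Then $|\mu_t|\le|a|\sqrt X+\bar D$, and (2) gives $a^2v_t\le(1+\varepsilon^2)/4$. Hence
$$\mu_t^2v_t\le(1+\varepsilon)(1+\varepsilon^2)X/4+(1+1/\varepsilon)\bar D^2 .$$
By Lemma 2 and the hypothesis on $J$, the conditional variances over the block sum to
$$V\le(1+K\varepsilon)\beta\bar\eta X/2+K_\varepsilon\beta\bar D^2+K_\varepsilon.\tag{5}$$
Inserting this in (3) gives
$$\mathbb E\bar D^{2p}\le K_{p,\varepsilon}\big(\beta^pX^p+\beta^p\,\mathbb E\bar D^{2p}+1\big).$$
The left side is finite by Lemma 2. For small $\beta$ it follows that $\mathbb E\bar D^{2p}\le K_{p,\varepsilon}(\beta X+1)^p$. Returning to (5), we obtain
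$$\mathbb E|D|^2=\mathbb EV\le(1+K\varepsilon)\beta\bar\eta X/2+K_{p,\varepsilon}(\beta^2X+1).$$

At the end of the block, $|m^*|^2$ equals $X'=X+2\sqrt X\langle u,D\rangle+|D|^2$. Unless $D=0$, the variable $\langle u,D\rangle$ is a conditional expectation of $\langle u,G-m\rangle$. Its moments are therefore bounded, by Proposition 1(a). Expanding the $p$th power gives
$$\mathbb EX'^p\le\big(1+p(1+K\varepsilon)\beta\bar\eta/2+K_{p,\varepsilon}\beta^2\big)X^p+K_{p,\varepsilon}(X^{p-1/2}+1).$$
By Young's inequality the last term is at most $\beta^2X^p+K_{p,\varepsilon,\beta}$. For small $\varepsilon$ and $\beta$ we conclude that
$$\mathbb EX'^p\le e^{p\eta'\beta/2}X^p+K_{p,\varepsilon,\beta}.$$
The first $t$ studies occupy at most $r^2t/\beta+1$ blocks. Iterating from $X=0$ and applying Doob's inequality finishes the proof. ∎

### A.5 Proof of Theorem 1

*Reduction.* Suppose $r^2C\le1$. Without pins, Lemma 2, (3) and Proposition 1(a) give $\mathbb E_{\mathbb Q}g_t^8\le K(1+rt)^4$. Proposition 1(b) and Cauchy–Schwarz then give $\mathbb E_{\mathbb P}g_t^4\le K(1+rt)^2$. Write
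$$E-C\alpha=M+\sum_{t\le C}(\ell(g_t)-\alpha),\qquad M=\sum_{t\le C}\big(\mathbf 1\{|T_t|>c\}-\ell(g_t)\big).$$
The terms of $M$ are martingale differences in the filtration that includes $G$, with conditional variances $\ell(g_t)(1-\ell(g_t))$. By (1), $\|\ell(g_t)-\alpha\|_2\le Kr(1+rC)$. Therefore
$$\sqrt{\mathrm{EVR}^*}\le1+K\big(r\sqrt C+r^2C^{3/2}\big),$$
which proves the lower bound on capacity in (b).

In the regime of (a), we have $rC\to\infty$ and $r^2C\to0$. Along any sequence of strategies, $M/\sqrt{C\alpha(1-\alpha)}$ converges in law to $\mathcal N(0,1)$. Also, by (1),
$$E-C\alpha=M+\kappa r\sum_{t\le C}g_t^2+o_{\mathbb P}(\sqrt C).\tag{6}$$
It remains to show that $\sum g_t^2\le(\eta_1/4+o_{\mathbb P}(1))\,rC^2$, with equality for some strategy.

*Upper bound.* Fix an integer $B$ and $\varepsilon\in(0,1)$. Use $B$ pinned blocks of $n=C/B$ studies, adding fewer than $B$ studies if necessary. By Proposition 1(b), the total variation distance between $\mathbb P$ and $\mathbb Q$ tends to zero, so we work under $\mathbb Q$. Since $rC\to\infty$, the contributions of the pins are absorbed in the bounds below once $r$ is small.

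For block $i$, let $X_i$ be the initial value of $|m|^2$ and let $u_i$ be the direction of the pin. Let $D_i$ be the displacement of $m$ and $V_i$ the sum of its conditional variances. Let $a_i\in[0,1]$ be the average of $\langle\psi_t,u_i\rangle^2$ over the block.

By Lemma 2, $\mathbb EX_i\le KrC$. For $t$ in block $i$, the difference $g_t-\langle\psi_t,u_i\rangle\sqrt{X_i}$ has second moment at most $KrC/B$. Hence
$$\mathbb E\Big|\sum_tg_t^2-n\sum_ia_iX_i\Big|\le KrC^2/\sqrt B .$$

Next, write
$$X_{i+1}-X_i=2\sqrt{X_i}\langle u_i,D_i\rangle+(|D_i|^2-V_i)+V_i.$$
The first term has $L^1$ norm $O(\sqrt{rC})=o(rC)$, because $\langle u_i,D_i\rangle$ has conditional variance at most $1$. The second terms are martingale differences in $i$, with second moments at most $K(rC/B)^2$ by (3). Their partial sums thus have $L^2$ norm at most $KrC/\sqrt B$. For the third term, we have $\mathbb E\sqrt s\,|\mu_t|\le Kr\sqrt C\to0$. Lemmas 1 and 2 and (2) then give
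$$V_i\le\eta_1rn(1-a_i)+K\varepsilon rn+o_{L^1}(rC).$$

Consequently, up to an error of $L^1$ norm at most $K(\varepsilon+B^{-1/2})rC^2$,
$$\sum_tg_t^2\le\eta_1rn^2\sum_{j<i}a_i(1-a_j)\le\eta_1rn^2\Big(\sum_ia_i\Big)\Big(B-\sum_ia_i\Big)\le\frac{\eta_1rC^2}{4}.$$
The $\mathbb P$-law of the left side does not depend on $B$ or $\varepsilon$. Letting $B\to\infty$ and $\varepsilon\to0$ proves the upper bound.

*Attainment.* Take $\psi_t=e_t$, the coordinate vectors, for $t\le n$. Then $T_1,\dots,T_n$ are iid standard normal. We can write $G_t=\sqrt r\,T_t+\sigma W_t$, where the $W_t$ are iid standard normal and independent of these statistics. Let $u$ be the unit vector along $\sum_{t\le n}H_1(Y_t)e_t$. If $rn\to\infty$, the law of large numbers gives
$$\langle u,G\rangle^2=(\eta_1+o_{\mathbb P}(1))\,rn.\tag{7}$$
Taking $n=\lfloor C/2\rfloor$ and $\psi_t=u$ for $t>n$ attains the bound. This proves (a).

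*Upper bound on capacity.* Modify the last strategy so that it uses $u$ only if the first $n$ studies produced more than $n\alpha$ rejections. Otherwise it continues with new coordinate vectors. By (6) and the martingale central limit theorem for the two halves, the standardized count converges in law to
$$(Z+Z')/\sqrt2+b\,\mathbf 1\{Z>0\},$$
where $Z$ and $Z'$ are independent standard normals. This limit has variance $1+b/\sqrt\pi+b^2/4$, which exceeds $1+\delta$ when $b=2\delta$. Variance is lower semicontinuous under convergence in law, so $C_q(r,\delta)\le K\delta^{2/3}r^{-4/3}$. ∎

### A.6 Proof of Theorem 2

Every unsigned report is a function of $|T|$, so we may assume that $Y_t=|T_t|$. Put $\tau=r^2C\le1$.

Lemma 1 and $J\le1$ give $J(x)\le K(x^2+r)$ for all $x$. Apply Proposition 2 with $x_*=\infty$ and $p=16$, and then both parts of Proposition 1. This gives
$$\mathbb E_{\mathbb P}\,g_t^{16}\le K\qquad(t\le C).\tag{8}$$

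We now work in the original model. Let $\mathcal F_t=\sigma(Y_1,\dots,Y_t)$, and let $I_t$ be the relative entropy of the law of $G$ given $\mathcal F_t$ with respect to $\nu_0=\mathcal N(0,I_d)$. We claim that
$$\mathbb EI_t+\mathbb EI_t^2\le K\tau\qquad(t\le C).\tag{9}$$

The log likelihood ratio of one report against the law of $|Z|$ is
$$\chi(y,g)=-\log\sigma-s(y^2+g^2)/2+\log\cosh(\sqrt r\,gy/\sigma^2).$$
Thus $|\chi|\le Kr(1+g^2)(1+y^2)$. Given $g$, the second moment of $\chi$ is at most $Kr^2(1+g^2)^4$ under both laws. Its mean under the true law is nonnegative and obeys the same bound, because $\mathbb Ee^{-\chi}=1$ and
$$0\le\chi+e^{-\chi}-1\le\chi^2(1+e^{-\chi})/2.$$
Split $\Gamma=\sum_{j\le t}\chi(Y_j,g_j)$ into its martingale part and its conditional means. By (8), $\mathbb E\Gamma\le K\tau$ and $\mathbb E\Gamma^2\le K\tau$.

Let $\bar L$ be the density of $(Y_1,\dots,Y_t)$ relative to the law $\mathbb P_0$ of iid copies of $|Z|$. Bayes' formula gives
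$$0\le I_t=\mathbb E[\Gamma\mid\mathcal F_t]-\log\bar L.$$
Both $\mathbb EI_t$ and $\mathbb E\log\bar L$ are nonnegative, so both are at most $K\tau$. For $y\le1$ we have $y\log^2y\le4(1-\sqrt y)^2$. Since relative entropy dominates squared Hellinger distance,
$$\mathbb E(\log\bar L)_-^2\le4\,\mathbb E_0\big(1-\sqrt{\bar L}\big)^2\le4\,\mathbb E\log\bar L\le K\tau .$$
Together with the bound on $\mathbb E\Gamma^2$, this proves (9).

Let $\alpha_t=\mathbb E[\ell(g_t)\mid\mathcal F_{t-1}]$. For a fixed record, $(\ell(g_t)-\alpha)/r$ has mean zero under $\nu_0$. By (1), its log moment generating function at $y$ is at most $Ky^2$ for $|y|\le1/K$. The variational formula for relative entropy gives
$$|\alpha_t-\alpha|\le Kr\big(\sqrt{I_{t-1}}+I_{t-1}\big).$$
By (9), $\|\alpha_t-\alpha\|_2\le Kr\sqrt\tau$. Hence $\|\sum_t(\alpha_t-\alpha)\|_2\le K\tau\sqrt C$.

The martingale $\sum_t(\mathbf 1\{|T_t|>c\}-\alpha_t)$ has second moment $\sum_t\mathbb E\alpha_t(1-\alpha_t)$. Since $r\le\sqrt\tau$, this is at most $C\alpha(1-\alpha)+KC\tau$. The triangle inequality gives $\mathrm{EVR}^*\le1+K\tau$.

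Conversely, let all the $\psi_t$ be equal. The Hermite expansion of the covariance of two verdicts has nonnegative terms, and its term of degree two is $2\kappa^2r^2$. Therefore
$$\mathbb V(E)\ge C\alpha(1-\alpha)+2\kappa^2r^2C(C-1),$$
which gives the upper bound on capacity. ∎

### A.7 Proof of Theorem 3

(a) Choose $\eta_2<\bar\eta<\eta'$ with $(1-\theta)\eta'/\eta_2\le1-\theta/2$. By Lemma 1, the hypothesis of Proposition 2 holds for some fixed $x_*>0$. Up to study $(1-\theta)t_*$, Markov's inequality gives
$$\mathbb Q\big(\max r|m^*|^2>r^{\theta/4}\big)\le K_{p,\theta}\,r^{p\theta/4}.$$
Outside this event, $m$ is not stopped when $r$ is small. By Proposition 1(a) and a union bound,
$$\mathbb Q\big(\max_tr\xi_t^2>r^{\theta/4}\big)\le2t_*\exp(-r^{-1+\theta/4}/2).$$
The event $\mathcal B=\{\max_trg_t^2>4r^{\theta/4}\}$ thus has $\mathbb Q(\mathcal B)\le K_{p,\theta}\,r^{p\theta/4}$.

Proposition 1(b) and Cauchy–Schwarz give $\mathbb P(\mathcal B)^2\le r^{-K}\mathbb Q(\mathcal B)$, where $K$ does not depend on $p$ or on the pins. Taking $p$ large shows that $\mathbb P(\mathcal B)\to0$. Now apply (1).

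(b) We combine the queries of [8] with an update like Oja's rule [12]. Start from $u_0=e_0$, write $w_t=H_2(Y_t)$, and set
$$\psi_t=\frac{u_{t-1}+e_t}{\sqrt2},\qquad u_t=\frac{u_{t-1}+\frac r2w_te_t}{\sqrt{1+r^2w_t^2/4}},\qquad a_t=\langle u_t,G\rangle .$$

*One step.* Condition on all earlier coordinates of $G$ and all earlier noise. Put $a=a_{t-1}$ and $\vartheta=r(1+a^2)$, and suppose $\vartheta\le1$. The coordinate $G_t$ is a fresh standard normal, and $T_t\sim\mathcal N(z,1-r/2)$ with $z=\sqrt{r/2}\,a$.

The function $H_2\circ q$ is even and has all Gaussian moments. Its mean $F(z,v)$ under $\mathcal N(z,v)$ is therefore smooth and even in $z$, with $\partial_z^2F(0,1)=2\eta_2$. Gaussian integration by parts gives
$$\mathbb E[w_tG_t]=\sqrt{r/2}\;\partial_zF(z,1-r/2)=\eta_2ra\,(1+O(\vartheta)).$$
The same argument for $(H_2\circ q)^2$ shows that $\mathbb Ew_t^2$ and $\mathbb E[w_t^2G_t^2]$ both equal $2\eta_2+O(\vartheta)$. Higher moments are bounded. Expanding the update yields
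$$\mathbb E\Delta a=\frac{\eta_2r^2}{4}a+O\big(r^2\vartheta(1+|a|)\big),\quad\mathbb V(\Delta a)=\frac{\eta_2r^2}{2}(1+O(\vartheta)),\quad\mathbb E(\Delta a)^4=O(r^4).\tag{10}$$

*Growth phase.* Put
$$\gamma=1+\frac{\eta_2r^2}{4},\qquad\omega=\frac14\log\log\frac1r,\qquad t_1=\Big\lfloor\frac{2(\log(1/r)-\omega)}{\eta_2r^2}\Big\rfloor,$$
so that $r\gamma^{2t_1}\sim e^{-\omega}$. Consider $a_t/\gamma^t$ for $t\le t_1$, stopped when its absolute value exceeds $\omega$. Before stopping, $\vartheta\le2r\omega^2\gamma^{2t}=o(1)$.

By (10), the total drift of this process is $O(\omega^3e^{-\omega})=o(1)$. Its conditional variances sum to at most
$$(1+o(1))\sum_{t\le t_1}\frac{\eta_2r^2}{2}\gamma^{-2t}=1+o(1).$$
By Doob's inequality, it is stopped with probability $o(1)$. The conditional variances therefore sum to $1+o_{\mathbb P}(1)$. The martingale central limit theorem, applied conditionally on $a_0\sim\mathcal N(0,1)$, shows that $a_{t_1}/\gamma^{t_1}$ converges in law to $\mathcal N(0,2)$. Thus $e^\omega ra_{t_1}^2$ has an almost surely positive limit in law.

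*Final phase.* Freeze $u=u_{t_1}$ and $a=a_{t_1}$. Run $n=\lceil e^{2\omega}/r^2\rceil$ further studies along $(u+e_j)/\sqrt2$, with new coordinate vectors $e_j$. Given $a$, the pairs $(w_j,G_j)$ are iid, and $\vartheta\to0$ in probability. By Chebyshev's inequality,
$$\sum_jw_jG_j=\eta_2ran\,(1+o_{\mathbb P}(1)),\qquad\sum_jw_j^2=2\eta_2n\,(1+o_{\mathbb P}(1)).$$
The unit vector $u^*$ along $\sum_jw_je_j$ therefore satisfies
$$r\langle u^*,G\rangle^2=\frac{\eta_2}{2}\,e^{2\omega}ra^2\,(1+o_{\mathbb P}(1)),$$
which tends to infinity in probability. All later studies use $u^*$, and each rejects with probability $1-o(1)$. Finally, $t_1+n=(1+o(1))t_*$. ∎

### A.8 Proof of Theorem 4

We first show that if the dataset has a law $\nu$ with $\mathrm{KL}(\nu\|P^N)=I<\infty$, then the rejection probability $\alpha'$ of $f$ on a random subsample satisfies
$$|\alpha'-\alpha|\le4rI+2r\sqrt I+2w\sqrt{2rI}.\tag{11}$$

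*Product laws.* Let $P'$ have density $L$ relative to $P$, and put $\vartheta=1-(\mathbb E_P\sqrt L)^2\le\mathrm{KL}(P'\|P)$. Write
$$\prod_{i\le n}\sqrt{L(X_i)}=F_0+F_1+F_2,$$
where the three terms collect the Hoeffding components of degree $0$, degree $1$ and degree at least $2$. Their squared norms are the probabilities that a $\mathrm{Binomial}(n,\vartheta)$ variable equals $0$, equals $1$ and is at least $2$. Hence $\|F_1+F_2\|^2\le n\vartheta$ and $\|F_2\|\le n\vartheta$.

Put $\bar f=f-\alpha$, which has $L^2$ norm at most $1/2$ and a degree-one component of norm at most $w$. Then
$$|\mathbb E_{P'^n}\bar f|=\big|2F_0\,\mathbb E\bar fF_1+2F_0\,\mathbb E\bar fF_2+\mathbb E\bar f(F_1+F_2)^2\big|\le2w\sqrt{n\vartheta}+2n\vartheta.\tag{12}$$

*Reduction to product laws.* We use the conditioning argument familiar from correlation rounding and finite de Finetti theorems [14, 2]. Symmetrizing $\nu$ preserves $\alpha'$ and does not increase $I$, so assume that $\nu$ is exchangeable.

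Let $d_j$ be the expected relative entropy of the law of $X_{j+1}$ given $X_1,\dots,X_j$ with respect to $P$. The $d_j$ are nondecreasing and sum to at most $I$. Thus $d_j\le2I/N$ for $j\le N/2$. At least $1/(4r)$ consecutive intervals of length $n$ fit in $[0,N/2]$. Some $j\le N/2-n$ therefore satisfies $n(d_{j+n}-d_j)\le8r^2I$.

Given $X_1,\dots,X_j$, let $\Pi$ be the law of the next $n$ observations, and let $P'$ be their common marginal. The chain rule gives
$$\mathbb E\,\mathrm{KL}(\Pi\|P'^n)=\sum_{i=0}^{n-1}(d_{j+i}-d_j)\le8r^2I,\qquad n\,\mathbb E\,\mathrm{KL}(P'\|P)=nd_j\le2rI .$$
Pinsker's inequality, (12) and Jensen's inequality now give (11).

*Conclusion.* Theorem 2 of Blanc [3] states that $t$ adaptively chosen queries, each evaluated on $n$ of the $N$ observations and taking at most $k$ values, have mutual information at most $4tn(k-1)/N$ with the dataset.

Let $\alpha_t$ be the rejection probability of study $t$ given the earlier reports. Apply (11) to the posterior given those reports and take expectations. This gives
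$$\mathbb E|\alpha_t-\alpha|\le16kr^2(t-1)+\big(4\sqrt r+4\sqrt2\,w\big)\,r\sqrt{k(t-1)} .$$
Conditionally on the past, couple each verdict maximally with a $\mathrm{Bernoulli}(\alpha)$ variable. These variables are independent, and their sum $E_0$ satisfies $\mathbb E|E-E_0|\le\sum_t\mathbb E|\alpha_t-\alpha|$. Summing over $t\le C$ completes the proof. ∎
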